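\documentclass[10pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,titlesec,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\titleformat{\subsection}[runin]{\em}{\thesubsection.}{.5em}{}

\begin{document}

\title{The Optimal Size of Features for Graph Kernel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: Feature methods replace a graph kernel by the Gram matrix of explicit node embeddings. Two families are in use: dense spectral features and sparse random walk features. We ask whether some other design can be much smaller than both, and show that in the worst case none can.

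For the diffusion kernel, and for the $d$-regularized Laplacian kernel with any $d>1$, a spectral approximation at ridge level $\gamma$ takes $1/\gamma$ nonzero coordinates per node, up to logarithmic factors. Random walks attain this size. The lower bound covers all embeddings in all dimensions, and it holds on unweighted graphs of maximum degree four. The exponent is discontinuous in the smoothness: when polylogarithmic distortion is allowed, it is $0$ for $d\le1$ and still $1$ for every $d>1$. For diffusion kernels with $K$ eigenvalues above $\gamma$, the optimal size is about $\min(K,1/\gamma)$. If the budget is imposed on every node instead of on average, the cost of the diffusion kernel becomes exponential in $\gamma^{-1/2}$, up to logarithmic factors in the exponent.

\section{Introduction}

A kernel machine on a graph with $N$ nodes works with a matrix $\Gamma=h(\sigma^2L)$, where $L$ is the Laplacian, $\sigma$ a scale parameter and $h$ a decreasing filter \cite{SK,Matern}. This matrix is usually dense even when the graph is sparse. In the spirit of random features \cite{RR}, one replaces it by $\Phi^\top\Phi$, where the $i$-th column of $\Phi$ embeds node $i$. Storing the embeddings, and making one pass of a linear learner over them, then both cost the number of nonzero entries of $\Phi$.

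Graph random features \cite{Cho,Reid} obtain sparse columns from random walks. The random wavelet features of de Bassompierre, Delvenne and Jacques \cite{BDJ} obtain short dense columns from a low-rank approximation. The experiments in \cite{BDJ} show that the two designs succeed in complementary regimes, the first for spatially localized kernels and the second for spectrally localized ones.

Wavelets can be localized in both domains at once. On Euclidean domains, multiscale constructions indeed represent smooth Green's functions to high accuracy with polylogarithmically many coefficients per point \cite{SSO}. One could therefore hope for graph features that are far smaller than those of either family. We prove that they do not exist on general graphs, as soon as $h(\lambda)$ decays polynomially faster than $1/\lambda$.

\medskip\noindent\emph{Contributions:} We allow $\Phi^\top\Phi$ to differ from $\Gamma$ by a multiplicative distortion and an additive term $\gamma I$. The following statements ignore logarithmic factors.
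\begin{itemize}
\item For the diffusion kernel and every $d$-regularized kernel with $d>1$, the optimal average number of nonzeros per node is $1/\gamma$ (Prop.~\ref{prop:walk} and Theorem~\ref{thm:main}). The lower bound is our main result.
\item For diffusion kernels of numerical rank $K$, the optimum is $\min(K,1/\gamma)$ (Theorem~\ref{thm:rank}). The better of the two existing designs is thus optimal for all values of $K$ and $\gamma$.
\item The heaviest node of a diffusion embedding may need $\exp(\gamma^{-1/2})$ nonzeros, and this is tight (Theorem~\ref{thm:max}). Using two different feature maps avoids this cost.
\item The exponent of $1/\gamma$ jumps from $0$ to $1$ at $d=1$ (Corollary~\ref{cor:jump}).
\end{itemize}

\section{Related work}

Graph random features are unbiased \cite{Cho,Reid} and satisfy entrywise concentration bounds \cite{Mask}. The analysis in \cite{BDJ} compares the spectral norm error with that of the best rank-$K$ approximation. Our error criterion contains the spectral norm criterion and also that of Avron et al.\ \cite{Avron}, which transfers risk bounds for kernel ridge regression. The latter paper proves a lower bound for classical random Fourier features. We know of no earlier lower bound that applies to all embeddings of a graph kernel under this criterion.

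Sparse representations are known in other formats. Inverse Laplacians can be approximated by sums and products of several sparse matrices, or through sparse triangular solves \cite{PS,LPS}. On expanders, sparse node vectors determine the effective resistances \cite{LS}. Lower bounds for graph sketches \cite{CKST} count the graphs that must be told apart. Such counting cannot give Theorem~\ref{thm:main}, whose graphs are described by $O(N\log N)$ bits.

Our argument is closer to the duality theory of factor width \cite{BCPT}: we exhibit a quadratic form that is large on all sparse vectors and small on the kernel. The form comes from approximate inclusion--exclusion \cite{LN}, carried out in the Hamming scheme and in the bilinear forms scheme \cite{Del}. The upper bounds use standard tools, which we credit where they appear.

\section{Mathematical tools}

\subsection{Graph kernels:}
A graph on $N\ge2$ nodes is given by a symmetric nonnegative weight matrix $W$, with loops allowed. Its degrees $m_i=\sum_jW_{ij}$ are positive and form the diagonal matrix $D$. The normalized Laplacian is $L=I-D^{-1/2}WD^{-1/2}$. We write $t=\sigma^2$ and study $\Gamma=h(tL)$ for a nonincreasing filter $h:[0,\infty)\to[0,1]$. The main examples are
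\begin{align}
h_d(\lambda)&=(1+\lambda)^{-d},\quad 0<d<\infty, \tag{$d$-regularized, or Mat\'ern}\\
h_\infty(\lambda)&=e^{-\lambda}. \tag{diffusion}
\end{align}
Both are averages of functions $e^{-\tau\lambda}$. Their kernels therefore have nonnegative entries and fix the vector $(\sqrt{m_i})_i$.

The letters $c,C$ denote positive constants that may change from line to line, and $x\lesssim y$ means $x\le Cy$. Constants depend only on $h$ unless we say otherwise. The standard basis vectors are $e_i$.

\subsection{Embeddings and their size:}
Let $\kappa\ge1$ and $0\le\gamma\le1/2$. A real matrix $\Phi$ with $N$ columns and any number of rows is a \emph{$(\kappa,\gamma)$-embedding} of $\Gamma$ if
\begin{equation}\label{eq:emb}
\kappa^{-1}\Gamma-\gamma I\ \preceq\ \Phi^\top\Phi\ \preceq\ \kappa\Gamma+\gamma I .
\end{equation}
For $\kappa=1$ this says $\|\Gamma-\Phi^\top\Phi\|\le\gamma$. If $\Phi^\top\Phi+\gamma I$ is within a factor $2$ of $\Gamma+\gamma I$, as is required for ridge regression in \cite{Avron}, then \eqref{eq:emb} holds with $\kappa=2$.

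The \emph{size} $s(\Phi)$ is the average number of nonzero entries in a column, and $s_{\max}(\Phi)$ is the largest such number. The rows $\varphi_k$ of $\Phi$ are the \emph{features}. We write $n_k$ for the number of nonzero entries of $\varphi_k$, so that $\sum_kn_k=Ns(\Phi)$. If $\psi$ is an orthogonal projection of $\varphi_k$, then \eqref{eq:emb} gives
\begin{equation}\label{eq:row}
\|\psi\|^4=(\varphi_k^\top\psi)^2\le\kappa\,\psi^\top\Gamma\psi+\gamma\|\psi\|^2,
\qquad\text{and in particular}\qquad \|\varphi_k\|^2\le2\kappa .
\end{equation}

\subsection{Matrix concentration:}
We use the matrix Bernstein inequality \cite{Tropp} in the following form. Let $Z_a$ be independent random $N\times N$ matrices with $\|Z_a\|\le\beta$. Suppose that $\sum_a\E Z_aZ_a^\top$ and $\sum_a\E Z_a^\top Z_a$ have norm at most $\nu$. Then, with probability at least $1-1/N$,
\begin{equation}\label{eq:bern}
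\Big\|\sum\nolimits_a(Z_a-\E Z_a)\Big\|\lesssim\sqrt{\nu\log N}+\beta\log N .
\end{equation}

\section{Main Results}

\subsection{{[Part 1] Upper bounds}:}
Let $K_\gamma$ be the number of eigenvalues of $\Gamma$ above $\gamma$. Truncating the eigendecomposition gives a $(1,\gamma)$-embedding of size at most $K_\gamma$. This is the embedding that the method of \cite{BDJ} approximates. Alg.~\ref{alg:walk} gives the spatial counterpart. It is a variant of graph random features in which each walk contributes at both of its endpoints. Its analysis is the usual one for entrywise sampling \cite{AM,Tropp}.

\begin{algorithm}[h]\small
\caption{Degree-balanced random walk features}\label{alg:walk}
\begin{algorithmic}[1]
\Require Weights $W$, smoothness $d\in(0,\infty]$, scale $t$, number $n$ of walks per node
\State $Z\gets0\in\R^{N\times N}$
\For{each node $i$, independently $n$ times}
\State Draw $\tau\sim\mathrm{Gamma}(d/2,1)$, or set $\tau=1/2$ if $d=\infty$
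\State Walk from $i$ for $\mathrm{Poisson}(\tau t)$ steps of the chain $D^{-1}W$, and call the endpoint $j$
\State Add $\alpha_{ij}/n$ to $Z_{ij}$, where $\alpha_{ij}=\sqrt{m_im_j}/(m_i+m_j)$
\EndFor
\State \Return $\Phi=Z+Z^\top$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:walk}
Let $h=h_d$ with $0<d\le\infty$, let $\gamma>0$ and $0<\epsilon\le1$. With $n=\lceil C\log N/(\epsilon\gamma)\rceil$ and probability at least $1-1/N$, Alg.~\ref{alg:walk} returns a $(1+\epsilon,\gamma)$-embedding of size at most $2n$.
\end{proposition}

\begin{proof}
Let $p_{ij}$ be the probability that a walk from $i$ ends at $j$. Then $m_ip_{ij}=m_jp_{ji}$ and
\[
(\Gamma^{1/2})_{ij}=\sqrt{m_i/m_j}\,p_{ij}=\alpha_{ij}(p_{ij}+p_{ji})=\E\,\Phi_{ij}.
\]
One walk contributes $\alpha_{ij}(e_ie_j^\top+e_je_i^\top)/n$. This matrix has norm at most $1/n$, and its square is at most $2\alpha_{ij}^2(e_ie_i^\top+e_je_j^\top)/n^2$. Since $\alpha_{ij}^2(p_{ij}+p_{ji})\le p_{ij}$, we may take $\nu=2/n$ in \eqref{eq:bern}. Hence $\|\Phi-\Gamma^{1/2}\|^2\le\epsilon\gamma/2$. For a unit vector $z$, apply $(x+y)^2\le(1+\epsilon)x^2+2y^2/\epsilon$. It shows that each of $\|\Phi z\|^2$ and $z^\top\Gamma z$ is at most $1+\epsilon$ times the other, plus $\gamma$.
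\end{proof}

\subsection{{[Part 2] Lower bound}:}
The next assumption holds for $h_d$ when $1<d\le\infty$, and also for bandlimited filters such as $\one_{[0,2]}$.

\begin{assumption}\label{ass}
We have $h(2)>0$, and $h(\lambda)\le C_h\lambda^{-d}$ for all $\lambda>0$, for some $C_h$ and some $d\in(1,2]$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there are $c,C>0$ such that the following holds for $0<\gamma\le c$ and $1\le\kappa\le\gamma^{-c}$.
\begin{enumerate}
\item[(a)] For every $N_0\ge\exp(C\log^3(1/\gamma))$ there are a simple unweighted graph of maximum degree four, with $N_0\le N\le2N_0$ nodes, and a scale $t$, such that every $(\kappa,\gamma)$-embedding satisfies
\[
s(\Phi)\ \ge\ \frac{1}{\gamma\,(\kappa\log(1/\gamma))^{C}} .
\]
\item[(b)] Let $\eta>0$, and allow $c,C$ to depend on $\eta$. Then for every $N_0\ge\gamma^{-C}$ there are such a graph and scale with $s(\Phi)\ge\gamma^{-1+\eta}$ for every $(\kappa,\gamma)$-embedding.
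\end{enumerate}
\end{theorem}

Nothing is assumed about how $\Phi$ is computed. The bound therefore covers multiscale wavelet features, learned embeddings, and concatenations of sparse and low-rank features. For $h=h_2$, the inverse of the kernel in Theorem~\ref{thm:main} has at most $17$ nonzero entries per row.

The proof is in Appendices~\ref{app:design} and~\ref{app:main}, and its idea is the following. The graph has a slowly relaxing block for each point of an incidence structure, and a quickly relaxing block for each line. When $d>1$, the kernel forces the value on a line to be close to the average of the values on its points. Line blocks are so large that few features can afford to fill one. A feature that fills one only partly is rough, and \eqref{eq:emb} tolerates roughness only up to $\gamma$. Most features must therefore have small sums along lines. A sparse vector can achieve this for each line separately. However, \eqref{eq:emb} also controls sums over large families of lines, and inclusion--exclusion recovers the norm of a sparse vector from those sums.

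\subsection{Connection with low-rank features:}
The graphs of Theorem~\ref{thm:main} have large numerical rank. To treat small ranks, define
\[
\Delta=\Delta(\gamma):=\sup_{A\ge2}\ \frac1{A\,(h(A)+\gamma)} .
\]
Under Assumption~\ref{ass}, $\Delta\to\infty$ as $\gamma\to0$. It has order $\gamma^{-(1-1/d)}$ for $h_d$ with $1<d<\infty$, and order $1/(\gamma\log(1/\gamma))$ for $h_\infty$.

\begin{theorem}\label{thm:rank}
Under Assumption~\ref{ass}, for each $\kappa\ge1$ there is $c>0$ with the following property. For $0<\gamma\le c$ and all integers $N_0\ge K\ge8$, there are a weighted graph with $N_0\le N\le2N_0$ nodes and a scale $t$ such that $K_\gamma\le K$ and every $(\kappa,\gamma)$-embedding satisfies
\[
s(\Phi)\ge c\,\min(K,\ \Delta/\log\Delta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:rank}. For diffusion kernels with $K_\gamma\le K$ and fixed $\kappa>1$, the worst-case optimal size thus lies between
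\[
c\,\min\Big(K,\frac1{\gamma\log^2(1/\gamma)}\Big)
\qquad\text{and}\qquad
C\min\Big(K,\frac{\log N}{\gamma}\Big).
\]
Up to logarithmic factors, the dense format of \cite{BDJ} is optimal for $K\le1/\gamma$, and random walk features are optimal for $K\ge1/\gamma$.

\subsection{A budget for every node:}
Alg.~\ref{alg:walk} gives long columns to nodes at which many walks end. This imbalance cannot be removed.

\begin{theorem}\label{thm:max}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass}, for each $\kappa\ge1$ there are $c,C>0$ with the following property. For $0<\gamma\le c$, there are a weighted graph with at most two distinct degrees and $\log N\le C\Delta^{3/2}$, and a scale $t$, such that every $(\kappa,\gamma)$-embedding has $s_{\max}(\Phi)\ge\exp(c\sqrt\Delta)$.
\item[(b)] Let $h=h_d$ with $0<d\le\infty$, and let $\gamma>0$. If the degrees of a graph meet $n$ of the intervals $[2^j,2^{j+1})$, then for every $t$ there is a $(1,\gamma)$-embedding with $s_{\max}(\Phi)\le(n/\gamma)^{C/\sqrt\gamma}\log N$.
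\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:max}. For the diffusion kernel on the graph of (a), both bounds are $\exp(\gamma^{-1/2+o(1)})$.

The exponential cost comes from using the same map on both sides of the dot product. Run Alg.~\ref{alg:walk} with $d=\infty$, scale $2t$ and $n=\lceil C\gamma^{-2}\log N\rceil$. The proof of Prop.~\ref{prop:walk} gives $\|Z+Z^\top-e^{-tL}\|\le\gamma$. If $z_i$ is the $i$-th row of $Z$, then $(Z+Z^\top)_{ij}$ is the dot product of $(z_i,e_i)$ and $(e_j,z_j)$. Each of these vectors has at most $n+1$ nonzeros, which is polynomial in $1/\gamma$ on the graph of (a).

\subsection{The smoothness threshold:}
The following bound shows that the condition $d>1$ is needed. It is proved in Appendix~\ref{app:rough}.

\begin{proposition}\label{prop:rough}
For $0<d\le1$, every kernel $h_d(tL)$ has a $(C\log^2N,0)$-embedding with $s_{\max}(\Phi)\le C\log^4N$.
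\end{proposition}

Let $s_d(N,\kappa,\gamma)$ be the least size that suffices for $(\kappa,\gamma)$-embeddings of all kernels $h_d(tL)$ on at most $N$ nodes. Props.~\ref{prop:walk} and~\ref{prop:rough} and Theorem~\ref{thm:main}(b) give the following.

\begin{corollary}\label{cor:jump}
Let $N\to\infty$, with $\kappa=\log^3N$ and $\log\log N\ll\log(1/\gamma)\ll\log N$. Then
\[
\frac{\log\big(1+s_d(N,\kappa,\gamma)\big)}{\log(1/\gamma)}\ \longrightarrow\
\begin{cases}0,&0<d\le1,\\ 1,&1<d\le\infty.\end{cases}
\]
\end{corollary}

In this sense, the kernel $(I+\sigma^2L)^{-1.01}$ is as costly to embed as the diffusion kernel.

\section{Conclusion}

For smooth graph kernels, random walk features have nearly optimal worst-case size. For the diffusion kernel, the complementarity observed in \cite{BDJ} describes the optimal trade-off between rank and accuracy. A polynomial improvement must exploit the geometry of the graph or give up explicit Gram embeddings.

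The results have three limits. The lower bounds concern $\Phi^\top\Phi$, and do not cover two-sided or implicit representations. The jump at $d=1$ is established here at polylogarithmic distortion. Finally, for finite $d>1$, Theorems~\ref{thm:rank} and~\ref{thm:max} leave a gap between $\gamma^{-(1-1/d)}$ and $\gamma^{-1}$, although Theorem~\ref{thm:main} does not.

\appendix

\section{Approximate inclusion--exclusion}\label{app:design}

Let $X$ be a finite abelian group with $M$ elements, called \emph{points}. Let $H_1,\dots,H_r$ be distinct subgroups of the same order $q$. Their cosets are the \emph{lines}, which form a set $Y$ of size $rM/q$. For a subgroup $U$, let $\omega(U)$ be the fraction of indices $i$ with $H_i\subseteq U$. We call this structure a \emph{$(\Lambda,\delta)$-design} if there are real numbers $c_U$, indexed by the subgroups with $\omega(U)>0$, such that
\begin{equation}\label{eq:design}
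\Big|\one_{\{0\}}(u)-\sum\nolimits_Uc_U\one_U(u)\Big|\le\delta\quad\text{for all }u\in X,
\qquad
\sum\nolimits_U\frac{|c_U|}{\omega(U)}\le\Lambda .
\end{equation}

\begin{lemma}\label{lem:designs}
Let $J\ge2$ be an integer.
\begin{enumerate}
\item[(a)] For each integer $q\ge2$ there is a design with $r=8J^2$, $M=q^r$, $\Lambda=60J^2$ and $\delta=2^{1-J}$.
\item[(b)] For each prime $p$ and each $q=p^n$, $n\ge1$, there is a design with $r\le p^J$, $M=q^J$, $\Lambda=9r$ and $\delta=p^{-J(J-1)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $X=\mathbb Z_q^r$, and let $H_i$ be the $i$-th coordinate axis. For $S\subseteq\{1,\dots,r\}$ put $U_S=\sum_{i\in S}H_i$, so that $\omega(U_S)=|S|/r$. Let $S$ contain each index independently with probability $z$, and write $|u|$ for the number of nonzero coordinates of $u$. Then
\[
F_z(u):=\E\big[\one_{U_S}(u);\,S\ne\emptyset\big]=z^{|u|}-(1-z)^r\one_{\{0\}}(u),
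\qquad
\E\Big[\frac1{\omega(U_S)};\,S\ne\emptyset\Big]\le\E\frac{2r}{1+|S|}\le\frac2z .
\]
We extrapolate to $z=0$ from the nodes $z_j=j^2/(4J^2)$, $1\le j\le J$. The Lagrange weights are
\[
\alpha_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2},
\qquad
|\alpha_j|=\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le2 .
\]
The sum $\sum_j\alpha_jz_j^k$ equals $1$ for $k=0$ and vanishes for $0<k<J$. For $k\ge J$ its modulus is at most $2J4^{-J}\le2^{-J}$. Thus $F=\sum_j\alpha_jF_{z_j}$ satisfies $|F(u)|\le2^{-J}$ for $u\neq0$, and $F(0)\ge1-2\sum_je^{-2j^2}\ge1/2$. The function $F/F(0)$ gives \eqref{eq:design}, because $2\sum_j2|\alpha_j|/z_j\le32J^2\sum_jj^{-2}\le60J^2$.

(b) Take $X=\mathbb F_p^{J\times n}$. For a subspace $S\subseteq\mathbb F_p^J$, let $U_S$ consist of the matrices whose columns lie in $S$. The $H_i$ are the subgroups $U_S$ with $\dim S=1$, so $\omega(U_S)\ge1/r$ whenever $S\ne\{0\}$. For $0\le k<J$, let $S_k$ be the kernel of a uniformly random $k\times J$ matrix. Then $S_k\ne\{0\}$ and $\E\,\one_{U_{S_k}}(u)=p^{-k\rank u}$. Write
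\[
Q(z)=\prod_{i=1}^{J-1}\frac{z-p^{-i}}{1-p^{-i}}=\sum_{k<J}\alpha_kz^k,
\qquad\text{so that}\qquad
\sum_k|\alpha_k|\le\prod_{i\ge1}\frac{1+2^{-i}}{1-2^{-i}}<9 .
\]
The function $\sum_k\alpha_k\E\,\one_{U_{S_k}}(u)=Q(p^{-\rank u})$ equals $1$ at rank $0$ and vanishes at ranks $1,\dots,J-1$. At rank $J$ its modulus is $\prod_{i=1}^{J-1}p^{-i}(1-p^{i-J})/(1-p^{-i})=p^{-J(J-1)/2}$.
\end{proof}

For $x\in\R^X$, $y\in\R^Y$ and a set of lines $T\subseteq Y$, define the residual
\[
\res_T(x,y)=\sum_{\ell\in T}\sum_{u\in\ell}\big(y(\ell)-x(u)\big).
\]

\begin{lemma}\label{lem:core}
In a $(\Lambda,\delta)$-design, let the pairs $(x_k,y_k)$ satisfy $\sum_k\res_T(x_k,y_k)^2\le\beta qr|T|$ for every $T\subseteq Y$. Then
\[
\sum_k\|x_k\|_2^2\ \le\ 2\Lambda\beta M+\frac{2\Lambda q^2}{r}\sum_k\|y_k\|_1^2+\delta\sum_k\|x_k\|_1^2 .
\]
\end{lemma}

\begin{proof}
Write $x(S)$ and $y(T)$ for sums over sets. Apply \eqref{eq:design} to $u-v$, multiply by $x(u)x(v)$, and sum over $u,v$. This gives
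\begin{equation}\label{eq:ie}
\|x\|_2^2\le\sum_U|c_U|\sum_{S\in X/U}x(S)^2+\delta\|x\|_1^2 .
\end{equation}
Fix $U$ and put $\omega=\omega(U)$. Let $T$ be the set of lines contained in a coset $S$ of $U$. Each point of $S$ lies on exactly $r\omega\ge1$ of them. Hence $q|T|=r\omega|S|$ and $r\omega\,x(S)=q\,y(T)-\res_T(x,y)$. Therefore
\[
\sum_kx_k(S)^2\le\frac{2}{r^2\omega^2}\Big(q^2\sum_ky_k(T)^2+\beta r^2\omega|S|\Big)
\le\frac2\omega\Big(\frac{q^2}r\sum_ky_k(T)^2+\beta|S|\Big).
\]
Different cosets give disjoint sets $T$, so the sum of $y_k(T)^2$ over the cosets is at most $\|y_k\|_1^2$. Substituting in \eqref{eq:ie} proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the existence of cubic expanders \cite{HLW}. There is $c_0>0$ such that, for every even $n\ge4$, some simple $3$-regular graph on $n$ nodes satisfies $\sum_{\text{edges }ij}(f_i-f_j)^2\ge c_0\min_z\sum_i(f_i-z)^2$ for all $f$.

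\medskip\noindent\emph{The graph.}
Fix a design with $\Lambda\ge1$, $\delta\le\gamma$ and $q\ge1/\gamma$. Fix integers $A\ge1$ and $R\ge\max(A,\kappa/\gamma)$, and set $t=R^2A$. For each point $u$ take an expander $B_u$ on $2rRA$ nodes. For each line $\ell$ take an expander $B_\ell$ on $2qR$ nodes. These are the \emph{blocks}. Whenever $u\in\ell$, join $B_u$ to $B_\ell$ by a path with $R$ edges, all paths being node-disjoint. The maximum degree is four. The volumes (sums of degrees) of $B_u$ and $B_\ell$, and the number of nodes, are
\[
a=r(6RA+1),\qquad b=q(6R+1),\qquad N=rM\big((2A+3)R-1\big)\le aM .
\]
Note that $a/b\le rA/q$.

In this appendix, functions on the nodes carry the inner product $\langle f,g\rangle=\sum_im_if_ig_i$ and its norm $\|\cdot\|$. The operator $\cL=I-D^{-1}W$ is self-adjoint for it, and $\cE(f):=\langle f,\cL f\rangle=\sum_{\text{edges }ij}(f_i-f_j)^2$. Put $\Gamma[g]=\langle g,h(t\cL)g\rangle$. Let $\Phi$ be a $(\kappa,\gamma)$-embedding of size $s$, and let $f_k=D^{-1/2}\varphi_k$. Then \eqref{eq:emb} reads
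\begin{equation}\label{eq:emb2}
\kappa^{-1}\Gamma[g]-\gamma\|g\|^2\le\sum_k\langle f_k,g\rangle^2\le\kappa\Gamma[g]+\gamma\|g\|^2\qquad\text{for all }g.
\end{equation}
Let $\Pi$ be the orthogonal projector that replaces a function by its degree-weighted mean on each block, and by zero outside the blocks. Let $x_k(u)$ and $y_k(\ell)$ be the values of $\sqrt a\,\Pi f_k$ on $B_u$ and $B_\ell$.

Call $\xi$ \emph{rough} if it is supported on the blocks and $\Pi\xi=0$. Expansion then gives $\langle\xi,f\rangle^2\lesssim\|\xi\|^2\cE(f)$ for all $f$. Take $f=h(t\cL)\xi$. Since $\lambda h(\lambda)$ is bounded, $\cE(f)\lesssim\Gamma[\xi]/t$, and so
\begin{equation}\label{eq:rough}
\Gamma[\xi]\lesssim\|\xi\|^2/t\qquad\text{for rough }\xi .
\end{equation}

\noindent\emph{Step 1: the points carry signal.}
Let $g=\one_{B_u}/\sqrt a$, so that $\|g\|=1$ and $x_k(u)=\langle f_k,g\rangle$. Let $v$ agree with $g$ on all blocks and be affine along each path. Then $\langle g,v\rangle=1$, $\|v\|^2\le2$ and $\cE(v)=r/(Ra)\le1/(6t)$. Let $P$ be the spectral projector of $\cL$ onto $[0,1/t]$. We have $\|(I-P)v\|^2\le1/6$, hence $1\le\sqrt2\|Pg\|+6^{-1/2}$ and $\|Pg\|^2\ge1/8$. Thus $\Gamma[g]\ge h(1)/8$. Summing \eqref{eq:emb2} over $u$ gives
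\begin{equation}\label{eq:signal}
\sum_k\|x_k\|_2^2\ge\Big(\frac{h(1)}{8\kappa}-\gamma\Big)M .
\end{equation}

\noindent\emph{Step 2: the residuals are small.}
Fix $T\subseteq Y$. Now let $v$ equal $1$ on the blocks $B_\ell$ with $\ell\in T$, vanish on the other blocks, and be affine along each path. On each of the $q|T|$ paths where $v$ varies, $m_i(\cL v)_i$ equals $1/R$ at the line end and $-1/R$ at the point end. It vanishes at all other nodes. With $g=\Pi\cL v$, it follows that
\[
\res_T(x_k,y_k)=R\sqrt a\,\langle f_k,g\rangle .
\]
A point block meets at most $r$ of these paths. Direct computation therefore gives
\[
\|v\|^2\le9qR|T|,\qquad
\cE(v)=\frac{q|T|}R,\qquad
\|\cL v\|^2\le\frac{q|T|}{R^2},\qquad
\|g\|^2\le\frac{q|T|}{R^2}\Big(\frac qb+\frac ra\Big)\le\frac{q|T|}{R^3}.
\]
By Assumption~\ref{ass} and H\"older's inequality for the spectral measure of $v$,
\[
\Gamma[\cL v]\le C_ht^{-d}\langle v,\cL^{2-d}v\rangle
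\le C_ht^{-d}\,\cE(v)^{2-d}\,\|v\|^{2(d-1)}\lesssim\frac{q|T|}{R^3A^d}.
\]
The function $\cL v-g$ is rough and has norm at most $\|\cL v\|$. By \eqref{eq:rough}, $\Gamma[\cL v-g]\lesssim q|T|/(R^4A)$. This obeys the same bound, because $RA\ge A^d$. Hence $\Gamma[g]\lesssim q|T|/(R^3A^d)$. Using \eqref{eq:emb2} and $a\le7rRA$, we obtain
\begin{equation}\label{eq:beta}
\sum_k\res_T(x_k,y_k)^2\le\beta qr|T|,\qquad\text{with}\quad\beta=C(\kappa A^{1-d}+\gamma A).
\end{equation}

\noindent\emph{Step 3: sparse features are small on the lines.}
Call feature $k$ \emph{wide} if $n_k>b/8$, and \emph{narrow} otherwise. There are at most $8sN/b\le8sMrA/q$ wide features. By \eqref{eq:row}, each has $\|x_k\|_2^2\le\|f_k\|^2\le2\kappa$. Thus
\begin{equation}\label{eq:wide}
\sum_{k\text{ wide}}\|x_k\|_2^2\le16\,\kappa rA\,sM/q .
\end{equation}
Let $\xi_k$ be the orthogonal projection of $f_k$ onto the rough functions. By \eqref{eq:row} and \eqref{eq:rough}, $\|\xi_k\|^2\lesssim\kappa/t+\gamma\le2\gamma$.

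The support of a narrow feature has volume at most $b/2$. By Cauchy--Schwarz, its mean on a line block accounts for at most half of its squared norm on that block. Its total squared norm on the line blocks is therefore at most $2\|\xi_k\|^2\lesssim\gamma$. Applying Cauchy--Schwarz on the support of $f_k$, whose volume is at most $4n_k$, gives
\[
\|y_k\|_1^2\lesssim\frac{a}{b^2}\,n_k\gamma\quad(k\text{ narrow}),
\qquad
\|x_k\|_1^2\le\frac{8\kappa n_k}{a}.
\]
Since $\sum_kn_k\le saM$,
\begin{equation}\label{eq:narrow}
\sum_{k\text{ narrow}}\|y_k\|_1^2\lesssim\frac{r^2A^2}{q^2}\,\gamma sM,
\qquad
\sum_k\|x_k\|_1^2\le8\kappa sM .
\end{equation}

\noindent\emph{Step 4: conclusion.}
The bound \eqref{eq:beta} remains true for the narrow features alone, so Lemma~\ref{lem:core} applies to them. Combine it with \eqref{eq:signal}, \eqref{eq:wide} and \eqref{eq:narrow}, and divide by $M$:
\[
\frac1\kappa\ \lesssim\ \Lambda\kappa A^{1-d}+\Lambda A\gamma+s\Big(\Lambda rA^2\gamma+\kappa\delta+\frac{\kappa rA}q\Big).
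\]
Choose $A=\lceil(C\kappa^2\Lambda)^{1/(d-1)}\rceil$, with $C$ so large that the first term on the right is absorbed by the left side. As $\delta\le\gamma$ and $1/q\le\gamma$, the other terms are $\lesssim(1+s)\gamma\kappa\Lambda rA^2$. Hence
\begin{equation}\label{eq:final}
1+s\ \ge\ \frac{c}{\gamma\,r\,(\kappa^2\Lambda)^{(d+1)/(d-1)}} .
\end{equation}

For (a), use Lemma~\ref{lem:designs}(a) with $J=\lceil\log_2(2/\gamma)\rceil$ and $q=\lceil1/\gamma\rceil$. Then $r,\Lambda\lesssim\log^2(1/\gamma)$ and $\log M\lesssim\log^3(1/\gamma)$.

For (b), we may assume $\eta<1$. Use Lemma~\ref{lem:designs}(b) with a large constant $J$. Take a prime $p$ between $\gamma^{-2/(J(J-1))}$ and twice this number, and let $q$ be the least power of $p$ with $q\ge1/\gamma$. Then $r\le2^J\gamma^{-2/(J-1)}$ and $M\le\gamma^{-C}$. For $J$ large and $c$ small in terms of $h$ and $\eta$, the right side of \eqref{eq:final} is at least $2\gamma^{-1+\eta}$.

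In both cases that right side is at least $2$ once $c$ is small, so $s$ is at least half of it. The smallest admissible $R$ gives $N\le\gamma^{-C}M$. Increasing $R$ by one at most doubles $N$, so some admissible $R$ gives $N_0\le N\le2N_0$. \qed

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

We need two lemmas. The first is Kashin's theorem \cite{Kashin,Szarek}, together with the usual bound on the entries of a random orthogonal matrix. For a Haar-distributed matrix, both properties hold with probability tending to one. Small $n$ are covered by adjusting the constants.

\begin{lemma}\label{lem:kashin}
For every $n\ge2$ there is an orthogonal $n\times n$ matrix $O$ such that $\max_{i,j}|O_{ij}|\lesssim\sqrt{(\log n)/n}$ and $\sqrt n\,\|x\|_2\lesssim\|x\|_1+\|Ox\|_1$ for all $x\in\R^n$.
\end{lemma}

\begin{lemma}\label{lem:two}
Let $A\ge2$ and $0<\mu\le1$. The matrix $\begin{pmatrix}1&-\mu\sqrt A\\-\mu\sqrt A&A\end{pmatrix}$ has eigenvalues $\lambda_-\in[0,1]$ and $\lambda_+\ge A$. The corresponding eigenvectors are $(1,\theta)$ and $(-\theta,1)$, where $\mu^2/A\le\theta^2\le2$.
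\end{lemma}

\begin{proof}
The determinant is nonnegative, and both diagonal entries lie in $[\lambda_-,\lambda_+]$. The second row gives $\theta=\mu\sqrt A/(A-\lambda_-)$.
\end{proof}

In the rest of this appendix, constants may depend on $\kappa$. Choose $A\ge2$ with $A(h(A)+\gamma)\le2/\Delta$, and put
\begin{equation}\label{eq:gprime}
\gamma'=\kappa h(A)+\gamma,\qquad\text{so that}\qquad A\gamma'\le2\kappa/\Delta .
\end{equation}
Let $n=\lfloor\min(K/4,\,c'\Delta/\log\Delta)\rfloor$, where $c'\le1$ is a small constant. For small $\gamma$ we have $n\ge2$. Let $w=\lceil N_0/(4n)\rceil$ and $N=4nw$, and take $t\ge A$ with $h(t)\le\gamma$. With $O$ from Lemma~\ref{lem:kashin}, set $\mu=1/(n\max_{i,j}|O_{ij}|)\le1$. The number $\theta$ of Lemma~\ref{lem:two} then satisfies
\begin{equation}\label{eq:theta}
\gamma'/\theta^2\lesssim A\gamma'n\log n\lesssim c' .
\end{equation}

\noindent\emph{The graph.}
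There are $4n$ classes of $w$ nodes each: slow classes $S_{i,\varepsilon}$ and fast classes $F_{i,\varepsilon}$, for $1\le i\le n$ and $\varepsilon=\pm1$. Each node of $S_{i,\varepsilon}$ is joined to each node of $F_{j,\varepsilon'}$ with weight
\[
\frac{A}{2nwt}\,\big(1+\varepsilon\varepsilon' n\mu\,O_{ji}\big)\ \ge0 .
\]
These edges contribute $A/t$ to every degree. Add a constant weight on all pairs inside each class, loops included, so that slow nodes have degree $A$ and fast nodes have degree $1$. Then $L$ is the identity on vectors that sum to zero on every class. Hence $K_\gamma\le4n\le K$.

Exchanging the classes $\varepsilon=1$ and $\varepsilon=-1$ node by node is an automorphism. Call a vector \emph{odd} if this changes its sign. The vectors $(\one_{S_{i,1}}-\one_{S_{i,-1}})/\sqrt{2w}$ and $(\one_{F_{j,1}}-\one_{F_{j,-1}})/\sqrt{2w}$ form an orthonormal basis of an invariant subspace, on which
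\[
tL=\begin{pmatrix}I&-\mu\sqrt A\,O^\top\\-\mu\sqrt A\,O&AI\end{pmatrix}.
\]
Let $(x_k,y_k)$ be the inner products of $\varphi_k$ with these basis vectors.

\medskip\noindent\emph{The estimates.}
The vectors $(e_i,\theta Oe_i)$ have eigenvalue $\lambda_-$, and the vectors $(-\theta O^\top e_j,e_j)$ have eigenvalue $\lambda_+$. So \eqref{eq:emb} gives
\[
\sum_k\|x_k\|_2^2\ge n\Big(\frac{h(1)}{3\kappa}-\gamma\Big),
\qquad
\sum_k\|y_k-\theta Ox_k\|_2^2\le3n\gamma' .
\]
Let $\psi_k$ be the orthogonal projection of $\varphi_k$ onto the odd vectors supported on fast nodes. It has at most $2n_k$ nonzero entries. The compression of $\Gamma$ to that subspace has norm at most $\theta^2+h(A)$, so \eqref{eq:row} gives $\|\psi_k\|^2\le\kappa\theta^2+\gamma'\lesssim\theta^2$. By Cauchy--Schwarz,
\[
\|x_k\|_1^2\le\frac{\|\varphi_k\|_1^2}{2w}\lesssim\frac{n_k}w,
\qquad
\|y_k\|_1^2\le\frac{\|\psi_k\|_1^2}{2w}\lesssim\frac{\theta^2n_k}{w}.
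\]
Lemma~\ref{lem:kashin} yields
\[
n\|x_k\|_2^2\lesssim\|x_k\|_1^2+\theta^{-2}\|y_k\|_1^2+n\theta^{-2}\|y_k-\theta Ox_k\|_2^2 .
\]
Sum over $k$, and use $\sum_kn_k/w=4n\,s(\Phi)$ and \eqref{eq:theta}. For small $\gamma$ this gives $n^2\lesssim n\,s(\Phi)+c'n^2$, with a constant independent of $c'$. For $c'$ small enough, $s(\Phi)\ge cn$. \qed

\section{Proof of Theorem~\ref{thm:max}}\label{app:max}

\emph{Proof of (a).}
Constants may depend on $\kappa$. Take $A$ and $\gamma'$ as in \eqref{eq:gprime}. Use the design of Lemma~\ref{lem:designs}(a) with $J=\lfloor c'\sqrt\Delta\rfloor$ and $q=r2^J$, where $c'$ is a small constant. The nodes are the points and the lines, so $\log N\lesssim J^3$. Join $u$ to $\ell$ with weight $1$ when $u\in\ell$, and give each point a loop that raises its degree to $rA$. With $t=A$,
\[
tL=\begin{pmatrix}I&-\sqrt A\,B^\top\\-\sqrt A\,B&AI\end{pmatrix},
\]
where $B$ is the $Y\times X$ incidence matrix divided by $\sqrt{qr}$. Its norm is $1$.

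Apply Lemma~\ref{lem:two} to each nonzero singular value $\mu$ of $B$. The eigenvector $(\mu,-\mu/\theta)$ has eigenvalue at least $A$ and squared norm at most $1+A$. Consequently, for each $z\in\R^Y$ there is a vector $g$ in the spectral subspace $[A,\infty)$ of $tL$ with $g|_X=B^\top z$ and $\|g\|^2\le(1+A)\|z\|^2$.

Let $x_k=\varphi_k|_X$, and let $\mathcal K$ index the features that vanish on $Y$. Take $z=\one_T$. For $k\in\mathcal K$ we have $\res_T(x_k,0)=-\sqrt{qr}\,\varphi_k^\top g$. By \eqref{eq:emb}, the pairs $(x_k,0)$ with $k\in\mathcal K$ satisfy the hypothesis of Lemma~\ref{lem:core}, with $\beta=(1+A)\gamma'\le3\kappa/\Delta$.

Write $s=s_{\max}(\Phi)$. At most $s|Y|=s2^{-J}M$ features lie outside $\mathcal K$, and each has $\|x_k\|_2^2\le2\kappa$. Cauchy--Schwarz gives $\sum_k\|x_k\|_1^2\le2\kappa sM$. Finally, $(tL)_{uu}=1$ for every point $u$, so Markov's inequality for the spectral measure of $e_u$ gives $\Gamma_{uu}\ge h(2)/2$. Altogether,
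\[
\frac{h(2)}{2\kappa}-\gamma\ \le\ \frac1M\sum_k\|x_k\|_2^2\ \le\ 2\Lambda\beta+2\kappa s(\delta+2^{-J})\ \le\ 360\,\kappa c'^2+6\kappa s\,2^{-J}.
\]
Take $c'$ small, and then $\gamma$ small. We obtain $s\ge c2^J\ge\exp(c\sqrt\Delta)$. \qed

\medskip\noindent\emph{Proof of (b).}
For a matrix $Z$ indexed by nodes, let $\|Z\|_S$ be the least $\zeta$ such that $\sum_j|Z_{ij}|\sqrt{m_j}\le\zeta\sqrt{m_i}$ for all $i$, and likewise for $Z^\top$. This norm is submultiplicative and does not increase on passing to submatrices. Call a symmetric matrix $F$ \emph{admissible} if $\|F\|_S\le3$ and its spectrum lies in $[\gamma/2,2]$.

For $0<\eta<1$, Chebyshev approximation gives a polynomial $Q$ of degree $\ell\lesssim\gamma^{-1/2}\log(1/(\gamma\eta))$ with $|Q(x)-1/x|\le\eta$ on $[\gamma/2,2]$. As $|Q|\le2$ on $[1,2]$, its coefficients are at most $e^{C\ell}$ in modulus. So, for admissible $F$,
\begin{equation}\label{eq:cheb}
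\|Q(F)-F^{-1}\|\le\eta,\qquad\|Q(F)\|_S\le e^{C\ell}.
\end{equation}

Let $G=\Gamma+\gamma I/2$, so that $\|G\|_S\le2$. Split the nodes into dyadic degree classes $V_1,\dots,V_n$, largest degrees first. Block Cholesky factorization gives $G=ZZ^\top$. The $a$-th block column of $Z$ is $P_a\Sigma_a^{-1/2}$, where
\[
P_a=G_{\ge a,\,a}-G_{\ge a,\,<a}\,(G_{<a,\,<a})^{-1}\,G_{<a,\,a}
\]
is padded with zero rows, and $\Sigma_a$ is its diagonal block. We have $\|P_a\|\le2$ and $\Sigma_a\succeq\gamma I/2$. Moreover, $Z_{ij}\ne0$ implies $m_i\le2m_j$.

The matrix $G_{<a,\,<a}$ is admissible. For $z\ge0$, let $E$ be diagonal, with entries $1$ on $V_1\cup\dots\cup V_{a-1}$ and $(1+z^2)^{-1/2}$ on $V_a$. Then $F_z=EG_{\le a,\,\le a}E+I-E^2$ is admissible too. Its Schur complement on $V_a$ is $(\Sigma_a+z^2I)/(1+z^2)$, so
\[
\Sigma_a^{-1/2}=\frac2\pi\int_0^\infty(F_z^{-1})_{a,a}\,\frac{dz}{1+z^2}.
\]
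Replace the inverses in the formulas for $P_a$ and $\Sigma_a^{-1/2}$ by $Q$, with $\eta=c\gamma^2/n$. By \eqref{eq:cheb}, this gives a block lower triangular matrix $\hat Z$ with $\|\hat Z-Z\|\le\gamma/20$ and $\zeta:=\|\hat Z\|_S\le(n/\gamma)^{C/\sqrt\gamma}$.

In each row $i$, make $k$ independent draws. A draw selects column $j$ with probability $p_{ij}=|\hat Z_{ij}|\sqrt{m_j/m_i}/\zeta$, and selects nothing with the remaining probability. It adds $\hat Z_{ij}/(kp_{ij})$ to entry $(i,j)$ of a matrix $\tilde Z$, so $\E\tilde Z=\hat Z$. Each added value has modulus at most $\sqrt2\,\zeta/k$. The second moments of the draws at entry $(i,j)$ sum to $\zeta|\hat Z_{ij}|\sqrt{m_i/m_j}/k$. Their sum over $i$ is at most $\zeta^2/k$. Their sum over $j$ is at most $2\zeta^2/k$, because $m_i\le2m_j$.

By \eqref{eq:bern}, the choice $k=\lceil C\zeta^2\gamma^{-2}\log N\rceil$ gives $\|\tilde Z-\hat Z\|\le\gamma/20$ with positive probability. Then $\|\tilde Z\tilde Z^\top-G\|\le\gamma/2$. So $\Phi=\tilde Z^\top$ is a $(1,\gamma)$-embedding with $s_{\max}(\Phi)\le k$. \qed

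\section{Proof of Proposition~\ref{prop:rough}}\label{app:rough}

We combine elimination in random order \cite{KS} with level sets of hitting probabilities, as used in \cite{SRS}.

The matrix $\Gamma^{-1}=(I+tL)^d$ has nonpositive off-diagonal entries. This is clear for $d=1$. For $d<1$, the matrix is a positive multiple of $\int_0^\infty(I-e^{-\tau(I+tL)})\tau^{-1-d}d\tau$. The row sums of $G=D^{1/2}\Gamma^{-1}D^{1/2}$ are $m_i>0$. Thus $\cE(f)=f^\top Gf$ is the energy of an electrical network with an extra ground node, at which all functions vanish. Diagonal scaling preserves supports and distortion, so it suffices to embed $G^{-1}$.

Order the nodes as $u_1,\dots,u_N$. Let $\psi_k(v)$ be the probability that the walk on this network, started at $v$, reaches $u_k$ before the ground and before $u_1,\dots,u_{k-1}$. The vector $G\psi_k$ is supported on $u_1,\dots,u_k$, where all later $\psi_j$ vanish. So the $\psi_k$ form a $G$-orthogonal basis, and $G^{-1}=\sum_k\psi_k\psi_k^\top/\cE(\psi_k)$.

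Take the order uniformly at random. Given $u_{k+1},\dots,u_N$, the number $\psi_k(v)\in[0,1]$ is determined by $u_k$ and has mean at most $1/k$. Hence $\E\,2^{\sum_k\psi_k(v)}\le\prod_k(1+1/k)=N+1$. Summing over $v$, we can fix an order with $\sum_k\psi_k(v)\le B:=\log_2(N(N+1))$ for all $v$.

If $F$ is nondecreasing and $1$-Lipschitz with $F(0)=0$, an edge by edge comparison gives
\[
\cE(F\circ\psi_k)\le(F\circ\psi_k)^\top G\psi_k=F(1)\,\cE(\psi_k).
\]
Let $J=\lceil\log_2(4N)\rceil$. For $\rho\in\{2^{-1},\dots,2^{-J}\}$ define the slice $\psi_{k,\rho}=\min((\psi_k-\rho)_+,\rho)/\sqrt{\cE(\psi_k)}$. Then $\cE(\psi_{k,\rho})\le\rho$, and $\psi_k/\sqrt{\cE(\psi_k)}-\sum_\rho\psi_{k,\rho}$ has energy at most $1/(4N)$. Put $\Sigma=\sum_{k,\rho}\psi_{k,\rho}\psi_{k,\rho}^\top$. For every $z$, the triangle and Cauchy--Schwarz inequalities give
\[
\sqrt{z^\top G^{-1}z}\le\sqrt{J\,z^\top\Sigma z}+\tfrac12\sqrt{z^\top G^{-1}z},
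\qquad\text{so}\qquad\Sigma\succeq G^{-1}/(4J).
\]
For fixed $\rho$, at most $B/\rho$ slices are nonzero at a given node, so at most $2B/\rho$ vary along a given edge. Hence $\cE(\sum_k\alpha_k\psi_{k,\rho})\le2B\sum_k\alpha_k^2$ for all real $\alpha_k$. This gives $\Sigma\preceq2BJ\,G^{-1}$.

Finally, $\psi_{k,\rho}^\top\Sigma^{-1}\psi_{k,\rho}\le4J\rho$. Keep each slice independently with probability $p=\min(1,CJ\rho\log N)$, and scale it by $p^{-1/2}$. Apply \eqref{eq:bern} to the terms with $p<1$, conjugated by $\Sigma^{-1/2}$. With probability at least $1-1/N$, the outer products of the kept slices sum to a matrix between $\Sigma/2$ and $3\Sigma/2$. The expected number of kept slices that are nonzero at a given node is at most $CBJ^2\log N$. By Chernoff's inequality, all these numbers are $\lesssim\log^4N$ with probability at least $3/4$. When both events occur, the kept slices are the required features. \qed

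\end{document}
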